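# Lower Bounds for the Asymptotic Variance of the Empirical Value at Risk for Functions of a Gaussian Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider losses $X_i=G(Z_i)$, where $(Z_i)$ is a real stationary standard Gaussian sequence with summable covariances. Suppose that the marginal density $f$ is continuous and is positive at the Value at Risk $\xi$ of level $q$. The empirical estimator of $\xi$ has asymptotic variance $\sigma_\infty^2/f^2(\xi)$, with $\sigma_\infty^2=q(1-q)$ for independent data. We study how far dependence can lower $\sigma_\infty^2$. Put $p=\min(q,1-q)$. As $p\to0$, the largest reduction over all measurable $G$ and all such sequences is $p^{2+o(1)}$. For monotone $G$ and $p\le0.339$, the infimum of $\sigma_\infty^2$ is exactly $q(1-q)-\phi(\Phi^{-1}(q))^2$. As $\delta=|q-1/2|\to0$, the infimum is equivalent to $\delta\sqrt{(2/\pi)\ln(1/\delta)}$ for monotone $G$, and has order $\delta$ for arbitrary $G$.

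**Keywords:** Value at Risk (*VaR*), sample quantile, Gaussian subordination, negative dependence, variance lower bound, Hermite polynomials

## 1. Introduction

The Value at Risk describes the risk of a portfolio by a quantile of its loss. It is usually estimated from past losses, and the precision of the estimate depends on their serial dependence.

**Definition 1** (*VaR and empirical VaR*) Let $(X_i)$ be stationary with distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. For $q\in(0,1)$, the VaR is $\xi=F^{-1}(q)$ and the empirical VaR is $\xi_n=F_n^{-1}(q)$.

We use two assumptions.

$H(G)$: $X_i=G(Z_i)$, where $G:\mathbb R\to\mathbb R$ is measurable and $(Z_i)$ is a stationary centered Gaussian sequence whose covariance function satisfies $\varrho(0)=1$ and $\sum_k|\varrho(k)|<\infty$.

$H(F)$: $F$ has a continuous density $f$, and $f(\xi)>0$.

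Under these assumptions, Kabui and Ben Hariz (2013, Corollary 4) obtain
$$\sqrt n(\xi_n-\xi)\to^d\mathcal N\Big(0,\frac{\sigma_\infty^2}{f^2(\xi)}\Big),\qquad \sigma_\infty^2=\sum_{k\in\mathbb Z}\mathrm{Cov}\big(\mathbb I_{(X_0\le\xi)},\mathbb I_{(X_k\le\xi)}\big),\tag{1.1}$$
provided that $\sigma_\infty^2>0$. They remark in their conclusion that dependence typically increases this variance. Negative correlations can decrease it, however, and our purpose is to find out by how much.

**Definition 2** (*Variance floors*) $V(q)$ is the infimum of $\sigma_\infty^2$ over all $(G,\varrho)$ satisfying $H(G)$ and $H(F)$. $V_{mon}(q)$ is the same infimum restricted to monotone $G$.

Let $\gamma$, $\Phi$ and $\phi$ be the standard normal law, distribution function and density. Throughout,
$$p=\min(q,1-q),\qquad\delta=\tfrac12-p,\qquad z=\Phi^{-1}(1-p).$$
Our main result is
$$V(q)=q(1-q)-p^{2+o(1)}\qquad(p\to0).$$
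Thus, at extreme levels, no choice of $G$ and $\varrho$ improves on independence by a fixed percentage. A single lag can lower the variance by at most $p^2$. The difficulty is that there is no bound on the number of negatively correlated lags, and that the exceedance set is an arbitrary Borel set.

Section 2 computes $V_{mon}(q)$ for $p\le0.339$. Section 3 proves the main result and treats levels near the median. Section 4 gives consequences for (1.1) and discusses earlier work, and Section 5 gives numerical values.

## 2. Covariance of the Exceedances

Let $A$ be one of the sets $\{G>\xi\}$, $\{G\le\xi\}$, chosen so that $\gamma(A)=p$. Then $\sigma_\infty^2$ depends only on $A$ and $\varrho$. Every Borel set of measure $p$ occurs, up to a null set. Indeed, if $\gamma(B)=q$, define $\Phi(G(x))=\gamma(B\cap(-\infty,x])$ on $B$ and $\Phi(G(x))=q+\gamma(B^c\cap(-\infty,x])$ on $B^c$. Then $G(Z_0)$ is standard normal and $\{G\le\xi\}=B$ almost everywhere.

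Let $(h_j)_{j\ge0}$ be the Hermite polynomials, orthonormal in $L^2(\gamma)$. Mehler's formula states that, for $|\rho|<1$,
$$M_\rho(x,y):=\sum_{j\ge0}\rho^jh_j(x)h_j(y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{\rho(x+y)^2}{4(1+\rho)}-\frac{\rho(x-y)^2}{4(1-\rho)}\Big).\tag{2.1}$$
For a standard Gaussian pair $(Z,Z')$ with correlation $\rho\in[-1,1]$,
$$K(\rho):=\mathrm{Cov}(\mathbb I_A(Z),\mathbb I_A(Z'))=\sum_{j\ge1}w_j\rho^j,\qquad w_j=\Big(\int_Ah_j\,d\gamma\Big)^2.$$
Hence, under $H(G)$,
$$\sigma_\infty^2=\lim_n\frac1n\mathrm{Var}\sum_{i=1}^n\mathbb I_A(Z_i)=\sum_{k\in\mathbb Z}K(\varrho(k))=\sum_{j\ge1}w_j\lambda_j,\qquad\lambda_j=\sum_{k\in\mathbb Z}\varrho(k)^j.\tag{2.2}$$
Every power of $\varrho$ is positive definite, so $\lambda_j\ge0$. For even $j$ we have $\lambda_j\ge1$.

If $G$ is monotone, we may take $A=(z,\infty)$ by symmetry. We then write $K=K_z$, and we have the classical formulas (see Plackett, 1954, for the second)
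$$w_j=\frac{\phi(z)^2h_{j-1}(z)^2}{j},\qquad K_z(\rho)=\frac1{2\pi}\int_0^\rho\frac{e^{-z^2/(1+t)}}{\sqrt{1-t^2}}\,dt.\tag{2.3}$$

**Theorem 1** *For every $q$, $V_{mon}(q)\le p(1-p)-\phi(z)^2$. Equality holds if $z\ge\sqrt2-1$, in particular if $p\le0.339$.*

We use the linear programming bound of Delsarte, Goethals and Seidel (1977) and Yudin (1993), in the following form.

**Lemma 1** *Let $P$ be a polynomial with nonnegative coefficients such that $K\ge P$ on $[-1,1]$. Then every centered Gaussian vector $(Z_1,\dots,Z_n)$ with unit variances satisfies*
$$\frac1n\mathrm{Var}\sum_{i=1}^n\mathbb I_A(Z_i)\ge p(1-p)-P(1).$$

*Proof of Lemma 1.* Let $(\rho_{il})$ be the correlation matrix. The Schur product theorem gives $\sum_{i,l}P(\rho_{il})\ge0$. Hence $\sum_{i\ne l}K(\rho_{il})\ge-nP(1)$. The diagonal terms contribute $np(1-p)$. ∎

*Proof of Theorem 1.* By (2.3), $K_z'>0$ and
$$\frac{K_z''(\rho)}{K_z'(\rho)}=\frac{\rho(1+\rho)+z^2(1-\rho)}{(1-\rho)(1+\rho)^2}.$$
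The maximum of $r(1-r)/(1+r)$ on $[0,1]$ is $(\sqrt2-1)^2$. So $K_z$ is convex when $z\ge\sqrt2-1$, and Lemma 1 applies with its tangent $P(\rho)=\phi(z)^2\rho$.

For the upper bound, take an integer $L\ge2$ and
$$\varrho(k)=-\frac{(1-|k|/L)_+}{L-1}\qquad(k\ne0).\tag{2.4}$$
This is a covariance function, because the Fejér kernel $\sum_k(1-|k|/L)_+e^{ikx}$ is at most $L$. We have $\sum_{k\ne0}\varrho(k)=-1$ and $\sum_{k\ne0}\varrho(k)^2\le1/(L-1)$. Since $|K(\rho)-w_1\rho|\le\rho^2$, it follows that $\sigma_\infty^2\to p(1-p)-\phi(z)^2$ as $L\to\infty$. ∎

## 3. Lower Bounds for the Empirical VaR

### 3.1 Extreme Levels

The next inequality requires neither stationarity nor any regularity of $A$.

**Theorem 2** *For every $\eta>0$ there is $p_0(\eta)>0$ with the following property. If $A\subset\mathbb R$ is a Borel set with $0<\gamma(A)=p\le p_0(\eta)$, then for every $n$ and every centered Gaussian vector $(Z_1,\dots,Z_n)$ with unit variances,*
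$$\frac1n\mathrm{Var}\sum_{i=1}^n\mathbb I_A(Z_i)\ge p(1-p)-p^{2-\eta}.$$
*Consequently, as $p\to0$,*
$$(2+o(1))\,p^2\ln(1/p)\le q(1-q)-V(q)\le p^{2-o(1)}.$$

We shall build the polynomial of Lemma 1 by truncating $K$ at a degree that depends on $A$. Two lemmas control the truncation. For $0<\tau<1$, put
$$Q_i(x)=h_i(x/\sqrt2)^2,\qquad S_\tau(x)=\sum_{i\ge0}\tau^iQ_i(x)=\frac1{\sqrt{1-\tau^2}}\exp\Big(\frac{\tau x^2}{2(1+\tau)}\Big),$$
$$\mu_\tau(x)=\frac{\tau^2}{1-\tau^2}+\frac{\tau x^2}{2(1+\tau)^2}.$$
Each $Q_i$ is a nonnegative even polynomial of degree $2i$. The function $\tau\mapsto\mu_\tau(x)$ increases continuously from $0$. By (2.1),
$$\sum_{j\ge0}\tau^jh_j(x)^2\le S_\tau(x)^2.\tag{3.1}$$

**Lemma 2** *In $L^2(\gamma)$ we have $\|Q_i\|\le1$ and $\|Q_i\|\to0$. Moreover, if $s>0$ and $s^2\ge2\mu_\tau(x)+4(1-\tau^2)^{-2}$, then*
$$S_\tau(x)\le2\sum_{|i-\mu_\tau(x)|\le s}\tau^iQ_i(x).\tag{3.2}$$

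*Proof of Lemma 2.* A Gaussian integral gives
$$\int S_\tau S_{\tau'}\,d\gamma=[(1-\tau)(1-\tau')(1-\tau\tau')]^{-1/2}.$$
Comparing coefficients, we get $\|Q_i\|^2=\sum_{k\le i}c_kc_{i-k}^2$, where $c_k=\binom{2k}k4^{-k}\le(k+1)^{-1/2}$. This sum is at most $\sum_{k\le i}c_kc_{i-k}=1$, and it is $O(i^{-1/2}\ln i)$.

The probability distribution $i\mapsto\tau^iQ_i(x)/S_\tau(x)$ has mean $\tau\partial_\tau\ln S_\tau(x)=\mu_\tau(x)$. Its variance is
$$\tau\partial_\tau\mu_\tau(x)=\frac{2\tau^2}{(1-\tau^2)^2}+\frac{\tau(1-\tau)x^2}{2(1+\tau)^3}\le\frac{s^2}2.$$
Chebyshev's inequality gives (3.2). ∎

**Lemma 3** *For $0<r<1$ and an integer $k\ge0$, let $\Psi(x)=\inf_{0<\tau<1}(r/\tau)^kS_\tau(x)$. Then for all $x,y$,*
$$\sum_{j>2k}(-r)^jh_j(x)h_j(y)\ge-\Psi(x)\Psi(y).$$

*Proof of Lemma 3.* Fix $\tau,\tau'\in(0,1)$ and let $\beta=\sqrt{\tau\tau'}$. By (3.1) and the Cauchy–Schwarz inequality,
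$$\sum_j\beta^j|h_j(x)h_j(y)|\le S_\tau(x)S_{\tau'}(y).$$
If $r\le\beta$, then $r^j\le(r/\beta)^{2k}\beta^j$ for all $j>2k$. If $r>\beta$, the same inequality holds for all $j\le2k$, and we write the sum over $j>2k$ as the positive number $M_{-r}(x,y)$ minus the sum over $j\le2k$. In both cases the sum over $j>2k$ is at least $-(r/\beta)^{2k}S_\tau(x)S_{\tau'}(y)$. It remains to optimize over $\tau$ and $\tau'$ separately. ∎

*Proof of Theorem 2.* Fix $0<\varepsilon<1/10$ and put $\Lambda=\ln(1/p)$. We take $p$ small in terms of $\varepsilon$. The positive constants $c,C$ depend only on $\varepsilon$, and all $o(\cdot)$ terms are uniform in $A$.

Let $\nu=\gamma(\cdot\mid A)$, $m_j=\int h_j\,d\nu$ and $g(\rho)=\sum_{j\ge0}m_j^2\rho^j$. Then $m_0=1$, $g(1)=1/p$ and $K=p^2(g-1)$. Also $g\ge0$ on $[-1,1]$, because $p^2g(\rho)$ is a probability. Define
$$E_k(r)=\sum_{i=1}^km_{2i}^2r^{2i},\quad e_k=E_k(1),\quad W_k=\sum_{j\le2k}m_j^2,\quad T_k(r)=\sum_{j>2k}m_j^2(-r)^j.$$

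*Reduction.* We shall find an integer $J$ such that
$$\text{for every }r\in(0,1]\text{ there is }k\le J\text{ with }T_k(r)\ge-rE_J(r),\tag{3.3}$$
$$W_J\le p^{-10\varepsilon\ln(1/\varepsilon)}.\tag{3.4}$$
To see that this suffices, set
$$H(\rho)=\sum_{j<2J,\ j\text{ odd}}m_j^2\rho^j+\rho E_J(\rho).$$
Clearly $g-1\ge H$ on $[0,1]$. For every $k\le J$,
$$g(-r)-1-H(-r)\ge rE_J(r)+T_k(r),$$
so (3.3) gives $g-1\ge H$ on $[-1,0)$ too. Lemma 1 then applies with $P=p^2H$, and $H(1)\le W_J$. Choosing $\varepsilon$ with $10\varepsilon\ln(1/\varepsilon)\le\eta$ gives the first assertion.

Since $g(-1)\ge0$, the even terms of $g(1)$ sum to at least $1/(2p)$. Hence there is a smallest $N\ge1$ with $e_N\ge p^{-\varepsilon}$. For $J\ge N$,
$$E_J(r)\ge r^{2N}p^{-\varepsilon}.\tag{3.5}$$
This settles (3.3) in two situations.

(a) If $r^{3N}\ge p^\varepsilon$, take $k=0$ and use $T_0(r)=g(-r)-1\ge-1$.

(b) If $r^{2(J-N)}\le p$, take $k=J$ and use $T_J(r)\ge-r^{2J+1}/p\ge-r^{2N+1}$.

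For (3.4), let $\tilde\nu$ be the restriction of $\nu$ to $\{x^2\le4\Lambda\}$, and define $\tilde m_j$ and $\tilde g$ from $\tilde\nu$. Parseval's identity gives
$$\sum_j(m_j-\tilde m_j)^2\le p^{-2}\gamma(x^2>4\Lambda)\le1.\tag{3.6}$$

*Case 1: $N>\Lambda/\varepsilon$.* Take $J=N+\lceil2N/\varepsilon\rceil$. Every $r$ satisfies (a) or (b), so (3.3) holds.

Let $\tau=e^{-1/(2J)}$ and $\tau'=e^{-\Lambda/(2N)}$, so that $0<\tau-\tau'\le\varepsilon/2$. For $x^2,y^2\le4\Lambda$, formula (2.1) yields
$$\frac{M_\tau(x,y)}{M_{\tau'}(x,y)}\le\Big(\frac{1-\tau'^2}{1-\tau^2}\Big)^{1/2}e^{4\Lambda(\tau-\tau')}\le C\sqrt\Lambda\,p^{-2\varepsilon}.$$
Integrating against $\tilde\nu\otimes\tilde\nu$ gives $\tilde g(\tau)\le C\sqrt\Lambda\,p^{-2\varepsilon}\tilde g(\tau')$. By the minimality of $N$,
$$g(\tau')\le g(\tau')+g(-\tau')\le2\big(1+e_{N-1}+\tau'^{2N}/p\big)\le6p^{-\varepsilon}.$$
By (3.6), $|\sqrt g-\sqrt{\tilde g}|\le1$ on $[0,1]$. Hence $W_J\le\tau^{-2J}g(\tau)\le C\sqrt\Lambda\,p^{-3\varepsilon}$, which proves (3.4).

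*Case 2: $N\le\Lambda/\varepsilon$.* Take $D=\lceil\varepsilon\Lambda\rceil$ and $J=N+D\le2\Lambda/\varepsilon$. Put
$$\tau_1=e^{-\varepsilon^2/8},\qquad s=\Big\lceil\sqrt{2J+4(1-\tau_1^2)^{-2}}\Big\rceil.$$
Then $\tau_1^{-J}\le p^{-\varepsilon/4}$ and $c\sqrt\Lambda\le s\le C\sqrt\Lambda$. Inequality (3.2) holds whenever $\tau\le\tau_1$ and $\mu_\tau(x)\le J$. Since $Q_i$ is a combination of $h_0,h_2,\dots,h_{2i}$, we also have
$$\int Q_i\,d\nu\le\|Q_i\|\sqrt{1+e_i}.\tag{3.7}$$

*Control of $T_k$.* By (a) and (b) we may assume that $e^{-1/\varepsilon}\le r\le e^{-\varepsilon^2/3}$. The following estimates are uniform in such $r$. Write $E=E_J(r)$. Then
$$e_i\le r^{-2i}E\quad(i\le J),\qquad\sum_{i\le J}r^{2i}e_i\le\frac E{1-r^2}.$$
The interval $[N+D/2,J]$ contains at least $c\sqrt\Lambda$ disjoint intervals $[k-2s,k+2s]$ with $k$ an integer, and $e_i\ge1$ on each of them. We can therefore choose one with
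$$\sum_{|i-k|\le2s}r^{2i}(1+e_i)\le CE/\sqrt\Lambda.\tag{3.8}$$

For this $k$, we claim that the function of Lemma 3 satisfies
$$\Psi(x)\le2\sum_{|i-k|\le2s}r^iQ_i(x)+2r^k\sum_{i<k-2s}\tau_1^{i-k}Q_i(x).\tag{3.9}$$
Given $x$, choose $\tau$ as follows.

- If $|\mu_r(x)-k|\le s$, take $\tau=r$.
- If $\mu_r(x)>k+s$, take $\tau<r$ with $\mu_\tau(x)=k+s$.
- If $\mu_r(x)<k-s$, take the largest $\tau\in(r,\tau_1]$ with $\mu_\tau(x)\le k-s$.

Now apply (3.2). The indices in that sum satisfy $i\ge k$ in the second case and $i\le k$ in the third. Thus $(r/\tau)^k\tau^i\le r^i$ in all three cases. These indices lie in $[k-2s,k+2s]$, except that smaller ones can occur when $\tau=\tau_1$. This proves (3.9).

We integrate (3.9) against $\nu$. By (3.7), (3.8), the Cauchy–Schwarz inequality and Lemma 2,
$$\Big(\sum_{|i-k|\le2s}r^i\int Q_i\,d\nu\Big)^2\le(4s+1)\sup_{i\ge D/2}\|Q_i\|^2\,\frac{CE}{\sqrt\Lambda}=o(E).$$
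For the second sum we use $\int Q_i\,d\nu\le1+r^{-i}\sqrt E$, together with $r^k\le r^N\le p^{\varepsilon/2}\sqrt E$ from (3.5). This gives
$$r^k\sum_{i<k-2s}\tau_1^{i-k}\int Q_i\,d\nu\le\sqrt E\,\Big(\frac{p^{\varepsilon/4}}{1-\tau_1}+\sum_{l>2s}(r/\tau_1)^l\Big)=o(\sqrt E).$$
Finally, we integrate the inequality of Lemma 3 against $\nu\otimes\nu$. Termwise integration is allowed because $\int|h_j|\,d\nu\le p^{-1/2}$. We obtain
$$T_k(r)\ge-\Big(\int\Psi\,d\nu\Big)^2\ge-o(E)\ge-rE,$$
which proves (3.3).

*Control of $W_J$.* By (3.6), Minkowski's inequality and (3.1),
$$\sqrt{W_J}\le1+\int\inf_\tau\tau^{-J}S_\tau(x)\,d\tilde\nu(x).$$
If $N\le2D$, the choice $\tau=\varepsilon$ bounds the integral by $2\varepsilon^{-3D}p^{-2\varepsilon}$, and (3.4) follows.

If $N>2D$, take the largest $\tau\le\tau_1$ with $\mu_\tau(x)\le N-1-s$. Only indices $i<N$ then occur in (3.2). If $\tau=\tau_1$, they satisfy $\tau^{i-J}\le p^{-\varepsilon/4}$. Otherwise $\mu_\tau(x)=N-1-s$, so they satisfy $J-i\le D+1+2s\le2D$. In that case we also have
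$$\varepsilon\Lambda\le\mu_\tau(x)\le C+2\tau\Lambda,$$
so $\tau\ge\varepsilon/4$. Either way,
$$\tau^{-J}S_\tau(x)\le2(4/\varepsilon)^{2D}\sum_{i<N}Q_i(x).$$
By (3.7) and the minimality of $N$, the integral is at most $2(4/\varepsilon)^{2D}N\sqrt{1+p^{-\varepsilon}}$. This gives (3.4) and completes the proof of the first assertion.

The second assertion follows from (2.2), Theorem 1, the inequality $V\le V_{mon}$ and the equivalence $\phi(z)^2\sim2p^2\ln(1/p)$. ∎

### 3.2 Levels Near the Median

Near the median the upper bound of Theorem 1 is no longer sharp, and the two floors have different orders.

**Theorem 3** *We have $V_{mon}(1/2)=0$ and, as $\delta\downarrow0$,*
$$V_{mon}(q)\sim\delta\sqrt{\frac2\pi\ln\frac1\delta}.$$
*On the other hand, $p\delta\le V(q)\le2p\delta$ for every $q\in(0,1)$.*

The proof combines an example with a matching lower bound.

**Lemma 4** *Let $A=(z,\infty)$ with $z\ge0$, and let $\varrho(k)=(-1)^k/\cosh(ak)$ with $0<a<1/2$. Then, for an absolute constant $C$,*
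$$\sigma_\infty^2\le\frac a{4\pi}+Ca^2+\frac{z^2}{\pi a}\Big(\ln\frac1a+C\Big).$$

*Proof of Lemma 4.* The function $1/\cosh$ is a characteristic function, so $\varrho$ is a covariance function. By (2.3), for $t\ge0$,
$$2\pi K_0(1/\cosh t)=\arcsin(1/\cosh t)=\int_t^\infty\frac{du}{\cosh u}.$$
Put $d_i=\int_{ai}^{a(i+1)}du/\cosh u$. Then
$$2\pi\sum_kK_0(\varrho(k))=\sum_{i\ge0}(-1)^id_i=\frac{d_0}2+\frac12\sum_{i\ge0}(d_{2i}-2d_{2i+1}+d_{2i+2})=\frac a2+O(a^2),$$
because the second derivative of $1/\cosh$ is integrable.

For $\rho\ge0$ we have $K_z(\rho)\le K_0(\rho)$. For $\rho=-\cos\theta$ with $0<\theta<\pi/2$,
$$K_z(\rho)-K_0(\rho)\le\frac{z^2}{2\pi}\int_\theta^{\pi/2}\frac{dt}{1-\cos t}=\frac{z^2}{2\pi}\Big(\cot\frac\theta2-1\Big).$$
When $\cos\theta=1/\cosh(ak)$, the last bracket equals $2/(e^{a|k|}-1)$. Its sum over all odd integers $k$ is $(2/a)\ln(1/a)+O(1/a)$. ∎

**Lemma 5** *Let $A=(z,\infty)$, $\ell=\ln(1/z)$ and $b=z\sqrt\ell$. Then, with the infimum taken over all $\varrho$ allowed by $H(G)$,*
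$$\liminf_{z\downarrow0}\ \inf_\varrho\ \sigma_\infty^2/b\ge1/\pi.$$

*Proof of Lemma 5.* Take a sequence $(z_m,\varrho_m)$ that realizes the lower limit. We may assume $\sigma_\infty^2\le b$ along it, and we usually omit the index $m$. Write $\sigma_\infty^2=\sigma_e^2+\sigma_o^2$, according to the parity of $j$ in (2.2).

*Control of $\sigma_e^2$.* Let $\theta(k)=\arccos|\varrho(k)|$. This is the angle between the lines spanned by $Z_0$ and $Z_k$ in $L^2$. Hence $\theta$ is even and subadditive. For $0<t<\pi/2$, let
$$B(t)=\#\{k\ne0:\theta(k)\le t\}<\infty.$$
Nonempty finite sets of integers satisfy $|S+T|\ge|S|+|T|-1$. It follows that
$$B(t')\ge\lfloor t'/t\rfloor B(t)\qquad(t\le t'<\pi/2).$$
By (2.3) and Tonelli's theorem,
$$\sigma_e^2=\sum_k\frac{K_z(\varrho(k))+K_z(-\varrho(k))}2\ge\frac1{4\pi}\int_0^{\pi/2}B(t)\Big(e^{-z^2/(1+\cos t)}-e^{-z^2/(1-\cos t)}\Big)dt.$$
The bracket is nonnegative, and it equals $(2+o(1))z^2/t^2$ uniformly on $[b\ell^2,1/\ell]$. The integral of $dt/t$ over this interval is $(1+o(1))\ell$. Therefore, uniformly for $0<R\le\ell$,
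$$\frac{\sigma_e^2}b\ge(1+o(1))\frac{B(Rb)}{2\pi R}.\tag{3.10}$$
In particular, for large $m$,
$$B(Rb)\le7R\qquad(0<R\le\ell).\tag{3.11}$$

*The limiting group of lags.* From now on, limits in $m$ are taken along a fixed nonprincipal ultrafilter. Let $\Gamma$ be the set of integer sequences $k=(k_m)$ for which
$$d(k):=\lim\theta_m(k_m)/b_m<\infty.$$
Two sequences are identified if they agree on a set of the ultrafilter. Then $\Gamma$ is a torsion-free abelian group, and $d$ is even and subadditive on it.

For fixed $R$, (3.11) shows that the number of lags with $\theta\le Rb$ is constant on a set of the ultrafilter. Listing these lags in increasing order produces distinct elements of $\Gamma$ with $d\le R$, and they include every element with $d<R$. Thus
$$\#\{k\in\Gamma\setminus\{0\}:d(k)<R\}\le\lim B(Rb)\le7R.\tag{3.12}$$
If $k\ne0$, then $d(k)>0$ by (3.12). As $R\to\infty$, each coset of $\mathbb Zk$ contains at least $(2+o(1))R/d(k)$ elements with $d<R$. Hence $\mathbb Zk$ has finite index. Since $\Gamma$ is torsion-free, it is either trivial or isomorphic to $\mathbb Z$.

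The sign $\chi(k)=\lim\operatorname{sign}\varrho_m(k_m)$ is a character of $\Gamma$. This follows from stationarity and $\|Z_{k_m}-\chi(k)Z_0\|_2\to0$. We claim that if $j=j_m$ is odd and $jb^2\to t\in(0,\infty)$, then
$$\lim\lambda_j=\sum_{k\in\Gamma}\chi(k)e^{-td(k)^2/2}.\tag{3.13}$$
The terms with $\theta\le Rb$ converge individually. By (3.11) and $\cos\theta\le e^{-\theta^2/2}$, those with $Rb<\theta\le b\ell$ contribute at most
$$\sum_{i\ge\lfloor R\rfloor}7(i+1)e^{-jb^2i^2/2}$$
in absolute value, which is small for large $R$. The remaining terms contribute at most $\lambda_2e^{-(j-2)b^2\ell^2/2}$. This tends to zero, since $\lambda_2\le\sigma_\infty^2/w_2=O(e^{2\ell})$. So (3.13) holds.

Suppose that $\Gamma=\mathbb Z$. Limits of even powers of $\varrho_m$ show that $e^{-td^2/2}$ is positive definite on $\Gamma$ for all $t>0$. The Lévy–Khintchine formula on $\mathbb Z$ (Berg & Forst, 1975) then gives
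$$d(k)^2=\alpha^2k^2+\psi(k),\qquad\psi(k)=\int_{(0,\pi]}(1-\cos kx)\,\Pi(dx),$$
with $\alpha\ge0$ and a positive measure $\Pi$ satisfying $\int x^2\,\Pi(dx)<\infty$. By dominated convergence, $\psi(k)=o(k^2)$. Hence (3.12) forces $\alpha>0$, and the left side of (3.12) is equivalent to $2R/\alpha$. Letting $R\to\infty$ after passing to the limit in (3.10), we get
$$\lim\sigma_e^2/b\ge\frac1{\pi\alpha}.\tag{3.14}$$

*Control of $\sigma_o^2$.* Still suppose that $\Gamma=\mathbb Z$. The function $\chi e^{-t\psi/2}$ is the Fourier transform of a symmetric probability measure on the circle. So the right side of (3.13) is an average of values of
$$\sum_{k\in\mathbb Z}u^{k^2}\cos kx=\prod_{i\ge1}(1-u^{2i})(1+2u^{2i-1}\cos x+u^{4i-2}),\qquad u=e^{-t\alpha^2/2}.$$
This is Jacobi's triple product, and it is smallest at $x=\pi$. By Poisson summation, its value there is
$$\vartheta(t)=\frac1\alpha\sqrt{\frac{2\pi}t}\sum_{l\in\mathbb Z}\exp\Big(-\frac{\pi^2(2l+1)^2}{2t\alpha^2}\Big).$$
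If $\Gamma$ is trivial, put $\vartheta\equiv1$ instead.

Since (3.13) holds for every choice of odd $j_m$, in both cases $\lambda_j\ge\vartheta(jb^2)-o(1)$, uniformly over odd $j$ with $jb^2$ in a fixed compact subset of $(0,\infty)$. For these $j=2i+1$ we have $jz^2\to0$. The power series of $h_{2i}$ gives
$$\Big|\frac{h_{2i}(z)}{h_{2i}(0)}-1\Big|\le\cosh(z\sqrt{2i})-1,\qquad h_{2i}(0)^2=c_i\sim(\pi i)^{-1/2}.$$
Hence $w_j\sim(2\pi)^{-1}\sqrt{2/\pi}\,j^{-3/2}$ uniformly, by (2.3). All other terms of $\sigma_o^2$ are nonnegative. Passing to Riemann sums and then enlarging the compact set, we find
$$\lim\frac{\sigma_o^2}b\ge\frac1{4\pi}\sqrt{\frac2\pi}\int_0^\infty t^{-3/2}\vartheta(t)\,dt.$$
If $\Gamma$ is trivial, the integral diverges, which contradicts $\sigma_\infty^2\le b$. Otherwise, termwise integration and $\sum_{l\in\mathbb Z}(2l+1)^{-2}=\pi^2/4$ show that the right side equals $\alpha/(4\pi)$. Together with (3.14), this gives
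$$\lim\frac{\sigma_\infty^2}b\ge\frac1{\pi\alpha}+\frac\alpha{4\pi}\ge\frac1\pi.\qquad∎$$

*Proof of Theorem 3.* Lemma 4 with $z=0$ and $a\to0$ gives $V_{mon}(1/2)=0$. Lemma 4 with $a=2z\sqrt{\ln(1/z)}$ and Lemma 5 give
$$V_{mon}(q)\sim\frac z\pi\sqrt{\ln(1/z)}.$$
This is the stated equivalence, since $z\sim\sqrt{2\pi}\,\delta$.

For arbitrary $A$, the even function $(\mathbb I_A(x)+\mathbb I_A(-x))/2$ has mean $p$ and second moment at least $p/2$. Hence (2.2) gives
$$\sigma_\infty^2\ge\sum_{j\ge2,\ j\text{ even}}w_j\ge p/2-p^2=p\delta.$$

For the upper bound, let $A_L$ be the set of $x>0$ for which the fractional part of $L(2\Phi(x)-1)$ is less than $2p$, where $L$ is a positive integer. Then $\gamma(A_L)=p$, and $\mathbb I_{A_L}\to2p\,\mathbb I_{(0,\infty)}$ weakly in $L^2(\gamma)$. The corresponding functions $K$ converge to $4p^2K_0$ on $(-1,1)$ and satisfy $|K(\rho)|\le|\rho|$. With the covariance function of Lemma 4, we obtain
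$$\lim_{L\to\infty}\sigma_\infty^2=p(1-p)+4p^2\Big(\sum_kK_0(\varrho(k))-\frac14\Big)=2p\delta+O(a).$$
Let $a\to0$. ∎

## 4. Applications

### 4.1 Precision of the Empirical VaR

Let $\kappa=\sigma_\infty^2/(q(1-q))$. Then $\sqrt\kappa$ is the length of the normal confidence interval given by (1.1), divided by its length for independent data with the same marginal law.

**Corollary 1** *Assume $H(G)$, $H(F)$ and $q\ne1/2$. Then $\sigma_\infty^2>0$, so (1.1) holds, and:*

*i) $\kappa\ge\delta/(1-p)$;*

*ii) for every $\eta>0$, $\kappa\ge1-p^{1-\eta}$ when $p$ is below a threshold that depends only on $\eta$;*

*iii) if $G$ is monotone and $p\le0.339$, then $\kappa\ge1-\phi(z)^2/(p(1-p))$, and this bound is optimal for each such $G$.*

*Proof of Corollary 1.* The three bounds follow from Theorems 3, 2 and 1 respectively. Optimality in iii) follows from (2.4), which does not depend on $G$. ∎

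**Remark 1** Fast mixing cannot replace $H(G)$ in ii). Let $q>1/2$, and suppose that $1/p$ is not an integer. Let the exceedances form a stationary renewal process whose gaps have mean $1/p$ and take the two nearest integer values. This process is a function of a finite irreducible aperiodic Markov chain. The renewal variance formula gives $\sigma_\infty^2=p^3\,\mathrm{Var}(\text{gap})\le p^3/4$, so $\kappa=O(p^2)$.

### 4.2 Comparison with Earlier Results

- Breuer and Major (1983) and Csörgő and Mielniczuk (1996) proved the central limit theorems that underlie (1.1), and Coeurjolly (2008) gave a Bahadur representation for functions of Gaussian sequences. These works treat a given pair $(G,\varrho)$. For fixed $\varrho$, it is easy to see from (2.2) that $\kappa\to1$ as $p\to0$, because $\lambda_j\to1$ and each $w_j$ is $o(p)$. The point of Theorem 2 is its uniformity in both $\varrho$ and $G$. The standard device of keeping only the even Hermite terms gives Corollary 1 i), whose limit is only $1/2$.

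- Delattre and Roquain (2016) studied the empirical distribution function of Gaussian vectors under conditions that make the Hermite terms of order at least two behave as in the independent case. The value $q(1-q)-\phi(z)^2$ occurs there as the most negatively correlated case, so the value itself is not new. Theorem 1 shows that, for $p\le0.339$, stronger correlations cannot go below it. Theorem 3 shows that they can near the median.

- Lemma 1 is a known tool. The tangent argument in Theorem 1 is the usual one for the optimality of the regular simplex with a convex potential (see Cohn & Kumar, 2007). Negatively correlated Gaussian inputs were used for variance reduction by Craiu and Meng (2005). The new step in Theorem 2 is the construction of a suitable minorant for an arbitrary set.

- Ma and Torquato (2017) examined whether thresholded Gaussian fields can have vanishing long-run variance. Lachièze-Rey (2022) proved linear lower bounds for the variance of the number of zeros of a stationary Gaussian process. We know of no earlier determination of the orders in Theorems 2 and 3. The sumset argument in Lemma 5 follows an idea of Halász (1977).

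## 5. Numerical Illustration

The table evaluates the optimal bound of Corollary 1 iii) for monotone $G$. The entries are rounded values of that formula.

| $q$ | 0.90 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|
| Infimum of the variance ratio $\kappa$ | 0.658 | 0.776 | 0.928 | 0.989 |
| Infimum of the length ratio $\sqrt\kappa$ | 0.811 | 0.881 | 0.963 | 0.994 |

The Gaussian and Pareto sequences simulated by Kabui and Ben Hariz (2013) are monotone functions of a Gaussian sequence, with $q=0.95$. For standard normal margins, the limiting variance in (1.1) is $4.47$ under independence, and its infimum over summable covariances is $3.47$. For Pareto margins with index $3$ and scale $1$, the two values are $15.6$ and $12.1$. In both models, no summable covariance function shortens the asymptotic confidence interval by as much as 12%.

## 6. Conclusion

For functions of a real Gaussian sequence with summable covariances, the variance for independent data is a lower bound at extreme levels up to a relative error $p^{1+o(1)}$, and the exponent $1$ is optimal. For monotone functions, we obtained the exact floor when $p\le0.339$ and its first-order asymptotics at the median.

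Some questions remain open. We have not computed $V_{mon}(q)$ for $0<z<\sqrt2-1$, and we have not given a numerical value of $p_0(\eta)$. Theorem 2 also leaves a factor $p^{-o(1)}$ undetermined. In particular, we do not know whether $V(q)=V_{mon}(q)$ for all sufficiently small $p$.
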